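# Overlap instead of hierarchy: universal connected virtual nodes for circuit netlists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural models for circuit netlists must move information over long distances at nearly linear cost. DE-HNN does this with a fixed hierarchy of virtual nodes. We study how much fixed virtual nodes can do when each is attached to a connected set of cells and nets. Take any connected netlist with $n$ cells and nets, with no bound on net size, and any sufficiently large $k$. We construct virtual nodes, at most $k$ per cell or net, on which $n^{O(1/k)}(\log n)^{O(k)}$ message-passing layers perform any pooling over disjoint connected clusters. The clusters may depend on the input. This is an expressivity result: it uses node-specific update functions and messages that depend on both endpoints. For continuous networks of polylogarithmic width, the exponent $\Theta(1/k)$ is optimal for $k\le\sqrt{\log n/\log\log n}$. Nested virtual nodes cannot match it. On a planar grid netlist, one fixed task takes two poolings, yet needs $\tilde\Omega(n^{1/4})$ layers on every hierarchy of connected clusters with polylogarithmic height and network width.

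## 1 Introduction

The wirelength and congestion of a chip depend on cells that are far apart in its netlist, while a message-passing layer moves information by one hop. DE-HNN (Luo et al., 2024) addresses this with *virtual nodes* (VNs). It partitions the cells, attaches a VN to each part, and joins these VNs to a further one. The extra cost is linear and the gains are measurable. However, the universality theorem of that paper concerns a single local update and does not cover the VNs.

The partition is fixed before any signal is computed. The clusters that matter may depend on that signal: they could be the components formed by critical nets, or regions that grow during an optimization. Two questions follow. Can VNs chosen once serve every such clustering? If so, should they form a hierarchy?

We study these questions for VNs attached to *connected* sets. This is the usual aim of partitioning, although a partitioner need not enforce it. It is also a precise way to keep the topology of the netlist. Connected VNs shorten distances but cannot bypass a small separator, whereas arbitrary VNs can replace the circuit by an unrelated expander.

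**Our work.** The first answer is yes and the second is no. Write $n$ for the number of cells and nets, and $k$ for the largest number of VNs containing one of them.

- For every connected netlist and every $k$ above an absolute constant, one system of connected VNs performs every pooling over disjoint connected clusters in $n^{O(1/k)}(\log n)^{O(k)}$ layers (Theorem 1). It adds at most $kn$ links. Thus linear cost gives depth $n^\varepsilon$ for any fixed $\varepsilon>0$. At bounded degree, $k=O(\log n)$ gives polylogarithmic depth.
- On these VNs, the depth needed to carry values between prescribed pairs of vertices is determined by vertex cuts, up to the same overhead (Theorem 2). Graph distance plays no further role.
- The exponent $\Theta(1/k)$ is optimal in the range stated in the abstract. If the VNs are nested, depth $\Omega(n^{1/4}/(\sqrt{kw}\log n))$ is needed on a grid at width $w$, however the hierarchy is chosen (Theorem 3).

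The upper bounds allow node-specific functions and messages depending on both endpoints, which is more general than DE-HNN's layers. The lower bounds hold for all continuous networks in this larger class. They therefore apply to DE-HNN with connected parts.

**Related work on virtual nodes and shortcuts.** Hierarchical VNs are studied by Rampášek and Wolf (2021) and Vonessen et al. (2024). Southern et al. (2025) analyze a single VN. Input-dependent constructions include edge-contraction pooling (Diehl, 2019) and adaptive VNs (Lee and Whang, 2026). Our results cover the latter only when their clusters are connected.

In distributed computing, our pooling operation is known as part-wise aggregation (Ghaffari and Haeupler, 2016; Anagnostides et al., 2022). It underlies the Minor-Aggregation model (see Ghaffari and Zuzic, 2022).

The closest upper bounds are the flow shortcuts of Haeupler et al. (2024, 2025), which add capacitated edges so that flows need few steps. Theorem 1(a) instead uses a constant number of connected VNs per vertex, and the network handles the clusters at run time. We know of no earlier result of this kind for general graphs or hypergraphs.

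Our construction borrows several ideas. Expander hierarchies for connectivity go back to Pătraşcu and Thorup (2007), with a vertex version in Long et al. (2025). Constant-congestion routing is due to Chuzhoy (2012), and we use the vertex version of Chekuri and Ene (2013). Theorem 1(b) rests on Räcke's (2002) decomposition.

Among lower bounds, Miller and Stout (1987) obtained the exponent $1/4$ for the quadtree pyramid. Theorem 3(b) covers every connected hierarchy. Theorem 3(a) is in the spirit of Alon and Schieber (1987). Both use the moving cuts of Haeupler, Wajc and Zuzic (2020), which we adapt to real-valued states.

## 2 Modeling virtual nodes on netlists

**Netlists.** We represent a netlist by its incidence graph $G=(V,E)$. The vertices are the cells and the nets, and the edges are the pins. Driver and sink roles may be stored on the pins, and communication runs both ways. Throughout, $G$ is connected, $n=|V|\ge4$, and logarithms are to base 2.

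**Virtual nodes.** A VN is a nonempty subset of $V$ that induces a connected subgraph. A system of VNs has *overlap* $k$ if each vertex lies in at most $k$ of them. It is *nested* if any two are disjoint or one contains the other. A hierarchy with $k$ levels is nested and has overlap $k$.

A *node* is a VN or a vertex, and we regard a vertex as a singleton set. Two nodes may be linked if they intersect or contain adjacent vertices. Our lower bounds allow all such links. Our constructions use only $E$ and the links from each VN to its members.

**Networks.** A network of depth $L$ and width $w$ maintains states $x_\ell(v)\in\mathbb R^w$ and updates them by

$$x_{\ell+1}(v)=f_{\ell,v}\Big(x_\ell(v),\ \bigoplus_{u\text{ linked to }v} g_{\ell,u,v}\big(x_\ell(u),x_\ell(v)\big)\Big).$$

Here $\oplus$ is a sum or a minimum in each coordinate. The functions may depend on the netlist but not on the input, and inputs are placed at vertices. Once any discrete inputs are fixed, states must depend continuously on the real inputs.

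Our constructions store only $O(\log n)$-bit integers and aggregates of input values. Minima are taken over bounded values, so a large constant serves as their neutral element.

**Pooling.** In a *pooling of overlap $\rho$*, each vertex receives up to $\rho$ distinct $O(\log n)$-bit labels, with a value for each. The *label graph* $\Gamma$ has a *copy* $(v,a)$ for each label $a$ at $v$. Copies $(u,a)$ and $(v,a)$ are adjacent when $uv\in E$. Every copy must output the sum, or the minimum, of the values in its component of $\Gamma$.

The labels are part of the input. The case $\rho=1$ includes every partition into connected clusters.

**Transfer tasks.** A transfer task consists of pairs $(s_i,t_i)$, $i\le p$, with all $2p$ vertices distinct. Source $s_i$ receives $x_i\in\mathbb R$ and sink $t_i$ outputs $y_i$. A network solves the task *exactly* if $y=x$. It solves it *weakly* if $\|y-x\|_2<\|x\|_2$ for all $x\ne0$.

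A set $S\subseteq V$ *cuts* a pair if no path of $G-S$ joins the pair. In particular, $S$ cuts every pair with an endpoint in $S$.

## 3 Universal virtual nodes

### 3.1 The construction

We select a rapidly shrinking sequence of vertex sets $V=T_0,T_1,\dots,T_h=\emptyset$. In each component of $G-T_{j+1}$, the vertices of $T_j$ can exchange a large amount of flow, although possibly over long paths.

A constant number of connected VNs per vertex turns that capacity into a fast routing network. Some of these VNs are paths, and the paths are allowed to cross. The vertices of $T_j$ can then sort records and jump along pointers. This lets them merge the clusters found at the previous level.

### 3.2 Theoretical analysis

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every connected netlist.*

*(a) For every integer $k\ge C$ there is a system of connected VNs of overlap at most $k$ with this property. For every $\rho\le n$, one network of width $O(k\rho)$ and depth at most*
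$$\rho\,n^{C/k}(\log n)^{Ck}$$
*performs every pooling of overlap $\rho$.*

*(b) If $G$ has maximum degree $\Delta$, there is a system of overlap $O(\log n)$ with the same property, at width $O(\rho\log n)$ and depth at most $\rho(\Delta\log n)^C$.*

*The VNs and their routing tables can be computed in randomized polynomial time.*

Taking $k\approx\sqrt{\log n/\log\log n}$ in (a) gives depth $\rho\,n^{o(1)}$ for arbitrary net sizes.

Any computation made of local layers and poolings can be run on these fixed VNs by simulating each pooling in turn. Examples are the components of an input-dependent subcircuit and Borůvka's spanning-tree algorithm for input-dependent weights. The same VNs also compete with every other connected design, including one chosen for the task.

**Corollary 1.** *A sum-aggregation network of depth $L$ and width $w$, on any connected VNs of overlap $\rho\le n$, can be simulated exactly on the VNs of Theorem 1(a). The simulation has width $O(\rho(w+k))$ and depth $Lw\rho\,n^{O(1/k)}(\log n)^{O(k)}$.*

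The next result identifies the obstacle that remains. For a transfer task, put

$$\beta=\max_{\emptyset\ne S\subseteq V}\frac{\#\{\text{pairs cut by }S\}}{|S|}.$$

**Theorem 2.** *On any connected VNs of overlap $k$, a network of width $w$ that weakly solves the task has*
$$L+1\ge\frac{\beta}{4w(k+1)}.$$
*On the VNs of Theorem 1(a), which do not depend on the task, some network of width $O(k\log n)$ and depth $\beta\,n^{O(1/k)}(\log n)^{O(k)}$ solves it exactly.*

## 4 Limits of small overlap and of hierarchies

Let the *grid netlist* have cells $(i,j)$ for $0\le i,j\le W$, with a two-pin net between neighboring cells. Then $n=\Theta(W^2)$. The *corner task* has

$$s_i=(i,0),\qquad t_i=(0,W+1-i),\qquad 1\le i\le W.$$

Two poolings solve it exactly. The first spreads $x_i$ along row $i$. In the second, cell $(i,W+1-i)$ spreads $x_i$ along its column, and all other vertices contribute zero.

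**Theorem 3.** *Consider a network of depth $L$ and width $w$ on connected VNs of overlap $k\ge1$.*

*(a) If $G$ is a path and the network performs every sum pooling of overlap 1, then*
$$kw(L+1)^2\ge\tfrac18\lfloor n^{1/(2k)}\rfloor .$$

*(b) If $G$ is the grid netlist, the VNs are nested, and the network weakly solves the corner task, then*
$$kw(L+1)^2=\Omega(\sqrt n/\log^2 n).$$

For polylogarithmic width and $C\le k\le\sqrt{\log n/\log\log n}$, Theorems 1(a) and 3(a) show that the optimal worst-case depth of pooling is $n^{\Theta(1/k)}$.

Since two poolings solve the corner task, the bound in (b) also applies, up to constants, to networks that perform every pooling of overlap 1. With polylogarithmic height and width, a hierarchy therefore needs $\tilde\Omega(n^{1/4})$ layers. The row and column VNs have overlap two and solve the corner task in constant depth.

## 5 Conclusion

Fixed connected VNs can replace input-dependent connected pooling on every connected netlist, at linear cost and with an arbitrarily small polynomial slowdown. No hierarchy of connected clusters with polylogarithmic height and width has this guarantee. The difference is that non-nested clusters can carry signals across one another.

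These results concern representation. We make no claim about training, and we have not optimized the constant $C$. We leave open whether two hierarchies always suffice for depth $n^{o(1)}$, and whether Theorem 1(b) extends to unbounded net sizes.

# Supplement

## A More background

The *load* of a flow at a vertex is the total flow on paths containing that vertex, endpoints included. We use the following known results. All have polynomial-time, possibly randomized, algorithms, and all constants are absolute.

**(F) Vertex flow–cut theorem** (Feige et al., 2008). Given nonnegative demands between pairs of vertices and $\lambda>0$, one can find either a flow meeting all demands with load at most $\lambda$, or a nonempty vertex set $S$ that cuts total demand at least $\lambda|S|/(C_1\log n)$.

**(R) Constant-congestion routing** (Chekuri and Ene, 2013). Consider pairs with distinct endpoints. Suppose a flow of load at most 1 sends at most one unit per pair and $F$ units in total. Then $\Omega(F/\log^{C_2}n)$ of the pairs can be joined by paths so that each vertex lies on at most $c_0$ paths.

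**(C) Confluent flows** (Chen et al., 2007). Let $R\subseteq T$ be vertex sets. Suppose every vertex of $T$ can simultaneously send one unit to $R$, with load at most $a$. Then $T$ is covered by vertex-disjoint trees, each containing one vertex of $R$ and at most $a(1+\ln n)$ vertices of $T$.

**(E) Expanders.**

1. There are constants $d_0$ and $c>0$ with the following property. Let $m\ge4$, and let $d$ be a power of $d_0$ with $d^{-c}\le1/4$. Some loopless multigraph on $m$ vertices has maximum degree at most $d$, has at least $md/4$ edges, and has at most $d|X|(|X|/m+d^{-c})$ edges inside each set $X$. To obtain it, take a power of a constant-degree spectral expander, apply the mixing lemma, and delete the loops.
2. A multigraph with at most $n$ edges has a vertex partition that keeps at least half its edges inside parts. Each part is connected and has conductance $\Omega(1/\log^2n)$ (Kannan et al., 2004).
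3. In such a part, take pairs in which each vertex occurs at most $a\ge1$ times. They can be joined by paths of length $\log^{O(1)}n$ that use each edge at most $a\log^{O(1)}n$ times (Leighton and Rao, 1999, with randomized rounding).

**(H) Hierarchical decomposition** (Räcke, 2002; Bienkowski et al., 2003). A connected graph has a hierarchy of clusters of height $O(\log n)$, with root $V$ and singleton leaves, such that the following holds for each non-leaf cluster $S$. Let $b(v)$ count the edges at $v\in S$ that leave the child cluster containing $v$. Then the demands $b(u)b(v)/\sum_{z\in S}b(z)$ can be routed inside $G[S]$ with edge congestion $\log^{O(1)}n$.

## B Theoretical analysis

### B.1 Preliminaries

Let $K$ be a connected graph with a set $T$ of $t$ *terminals*. Call $T$ *$\lambda$-linked* in $K$, where $\lambda\ge1$, if a flow of load at most $\lambda$ sends $1/t$ between every ordered pair of distinct terminals.

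Any other demand can be spread uniformly over $T$ and then collected at its destination. Hence:

> **(∗)** If every terminal sends at most $a$ and receives at most $a$, the demands can be routed with load at most $3a\lambda$.

**Lemma 1.** *For every $T\subseteq V$ and $\lambda\ge1$ there is $S\subseteq V$ with $|S|\le C_3|T|\log^2n/\lambda$ such that $T\cap K$ is $\lambda$-linked in every component $K$ of $G-S$.*

*Proof.* Start with $S=\emptyset$. Suppose a component $K$ has $t$ terminals that are not $\lambda$-linked. Apply (F) to obtain $S'\subseteq K$, and let $t'$ be the largest number of terminals in a component of $K-S'$.

The demand cut by $S'$ is at most $2(t-t')$, so
$$|S'|\le 2C_1(t-t')\log n/\lambda .$$
Add $S'$ to $S$, and charge its size equally to the $t-t'$ terminals outside that largest component. Each charged terminal is either deleted or now lies in a component with at most $t/2$ terminals. It is therefore charged at most $1+\log n$ times in all. ∎

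The next lemma is the main step. It converts flow along arbitrarily long paths into fast communication, using constant overlap.

**Lemma 2.** *Suppose $T$ is $\lambda$-linked in $K$. There are connected VNs inside $K$, of overlap at most $c_0+2$, with the following property. If each terminal holds a record of $O(1)$ coordinates, any fixed permutation of the records can be carried out in $(\lambda\log n)^{O(1)}$ layers of width $O(1)$.*

*Proof.* Put $\gamma=1/(C_4\lambda\log^{C_2}n)$ for a sufficiently large constant $C_4$. Let $d$ be the least power of $d_0$ with $d^{-c}\le\gamma/4$, and put
$$Q=12d\lambda(1+\ln n).$$
The numbers $1/\gamma$, $d$ and $Q$ are all $(\lambda\log n)^{O(1)}$.

If $t<8Q$, use the single VN $K$ and send the records one at a time. Assume from now on that $t\ge8Q$.

*Step 1: groups.* Choose any $R\subseteq T$ of size $\lceil t/(4d)\rceil$. By (∗), each terminal can send one unit, spread evenly over $R$, with load at most $12d\lambda$. By (C), disjoint trees rooted in $R$ cover $T$, each with at most $Q$ terminals.

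The trees with fewer than $d$ terminals contain at most $d|R|\le t/2$ terminals in total. Call the other trees *groups*. Their number satisfies
$$m\ge t/(2Q)\ge4 .$$

*Step 2: paths between groups.* Put the multigraph of (E1) on the groups. Represent each edge by a pair of terminals, one from each of its two groups. Since every group has at least $d$ terminals, no terminal need be used twice.

By (∗), each pair can send $1/(3\lambda)$ with load at most 1. The total flow is at least $md/(12\lambda)$. By (R) and the choice of $C_4$, at least $\gamma md$ pairs can be joined by paths with vertex congestion at most $c_0$. Let $Y$ be the multigraph on the groups formed by these pairs.

*Step 3: a large expander.* We have no control over which pairs (R) selects, but every possible selection contains a large expander. Apply (E2) to $Y$. At least $\gamma md/2$ edges stay inside parts, so some part $X$ spans at least $\gamma d|X|/2$ edges. By (E1),
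$$\frac\gamma2\le\frac{|X|}{m}+d^{-c}.$$
Therefore $|X|\ge\gamma m/4\ge\gamma t/(8Q)$.

*Step 4: access trees.* Let $R'$ be the set of roots of the groups in $X$. Apply (∗) and (C) again. We obtain disjoint *access trees* covering $T$. Each contains one vertex of $R'$ and at most
$$24\lambda Q(1+\ln n)/\gamma$$
terminals.

The VNs are the groups in $X$, the paths representing edges of $Y[X]$, and the access trees. They are connected, and their overlap is at most $c_0+2$.

*Step 5: routing.* A record first moves through its access tree to a root in $R'$. It then follows a path in $Y[X]$, given by (E3), to the root that serves its destination. Finally it crosses that root's access tree. An edge of $Y[X]$ takes a constant number of links: group, terminal, path VN, terminal, group.

Each route has $\log^{O(1)}n$ nodes. Each node lies on $(\lambda\log n)^{O(1)}$ routes, by Step 4, (E3) and the degree bound $d$. Greedy coloring therefore splits the routes into $(\lambda\log n)^{O(1)}$ batches, each consisting of node-disjoint routes.

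Send the batches one after another, moving one link per layer. A node then holds at most its original record, its final record, and one record in transit. ∎

In a *keyed aggregation*, terminals hold records of the form (key, value). Each record must learn the aggregate of the values of all records with its key. The keys depend on the input.

**Lemma 3.** *On the VNs of Lemma 2, a keyed aggregation with $O(\rho)$ records per terminal, where $\rho\le n$, takes depth $\rho(\lambda\log n)^{O(1)}$ and width $O(\rho)$.*

*Proof.* Give each record its home address, and sort by key using Batcher's (1968) network. Equal keys now form intervals. Compute and broadcast each interval's aggregate by segmented prefix operations with doubling offsets. Then sort by home address.

This takes $O(\log^2n)$ steps. The communication in each step is a fixed permutation of the registers, independent of the keys. By bipartite edge coloring, it splits into $O(\rho)$ permutations of the terminals. Apply Lemma 2 to each. ∎

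### B.2 Proof of Theorem 1

**Part (a): the VNs.** Put
$$h=\lfloor k/(c_0+2)\rfloor,\qquad \lambda=2C_3n^{1/h}\log^2n .$$
Set $T_0=V$, and let $T_{j+1}$ be the set that Lemma 1 returns for $T_j$. Then $|T_{j+1}|\le|T_j|/(2n^{1/h})$, so $T_h=\emptyset$.

For each $j<h$ and each component $K$ of $G-T_{j+1}$, install the VNs of Lemma 2 for the terminals $T_j\cap K$. The components for a given $j$ are disjoint, so the total overlap is at most $h(c_0+2)\le k$.

**The recursion.** Put $U_j=\bigcup_{i\ge j}T_i$. Let $\Gamma_j$ be the subgraph of the label graph induced by the copies of vertices outside $U_j$. Then $\Gamma_0$ is empty and $\Gamma_h=\Gamma$. We build a procedure $\mathsf{Pool}_j$ that aggregates over the components of $\Gamma_j$. The procedure $\mathsf{Pool}_0$ does nothing.

Suppose $\mathsf{Pool}_j$ is available. Call the copies in $\Gamma_j$ *old* and the other copies in $\Gamma_{j+1}$ *new*. Two operations are at hand.

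- In one layer, every copy can aggregate over its neighbors in $\Gamma$, because a message can compare the labels at its two endpoints.
- New copies lie at vertices of $T_j$. Each component of $\Gamma_{j+1}$ projects to a connected subgraph of $G-U_{j+1}$, so it lies over a single component of $G-T_{j+1}$. Its new copies can therefore take part in a common keyed aggregation, by Lemma 3.

**Finding the components.** Call two new copies *neighbors* if they are adjacent in $\Gamma$, or are both adjacent to the same component of $\Gamma_j$. Give all copies distinct integer identifiers, using the vertex and the position of the label at that vertex.

We maintain a partition of the new copies into classes. Each class lies in one component of $\Gamma_{j+1}$ and is named by the identifier of one of its members. Start with singletons and repeat the following phase.

1. Each old copy takes the least class name among the new copies adjacent to it. One call to $\mathsf{Pool}_j$ minimizes this over its component. After one more layer, each new copy knows the least name held by itself or a neighbor.
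2. By keyed aggregation, each class finds the least such name and points to that class, which may be itself.
3. Pointers never increase the name, so they form rooted trees. By $O(\log n)$ steps of pointer doubling, each class takes the name of its root.

A doubling step is one keyed minimum. A copy with name $a$ and pointer $\pi(a)$ submits the records $(a,\pi(a))$ and $(\pi(a),\text{neutral})$. The second record returns $\pi(\pi(a))$.

Every class with a neighboring class takes part in a merge within two phases. Indeed, suppose it does not merge in the first phase. Then no neighboring class pointed to it, so each pointed to a smaller name. It now has a neighbor with a smaller name, and it merges in the second phase.

The number of classes that have neighboring classes thus halves every two phases. After $O(\log n)$ phases, two new copies have the same name exactly when they lie in the same component of $\Gamma_{j+1}$.

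**Aggregating the values.** Use $\mathsf{Pool}_j$ to compute the aggregate of each old component. A component with no adjacent new copy is finished.

Every other old component selects the lexicographically least edge $(u,v)$ of $\Gamma$ with $u$ in the component and $v$ new. This takes one layer and one call to $\mathsf{Pool}_j$. The copy $u$ sends the component's aggregate to $v$ alone. Each new copy combines what it receives with its own value.

A keyed aggregation by class name now counts every value in a component of $\Gamma_{j+1}$ exactly once. The result returns along the selected edges, and one more call to $\mathsf{Pool}_j$ broadcasts it through the old components. This completes $\mathsf{Pool}_{j+1}$.

**Cost.** We run every stage for its worst-case number of layers, so the schedule does not depend on the input. If $\tau_j$ is the depth of $\mathsf{Pool}_j$, then
$$\tau_{j+1}\le O(\log n)\,\tau_j+\rho(\lambda\log n)^{O(1)} .$$
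Hence $\tau_h\le\rho\,n^{O(1/h)}(\log n)^{O(h)}$. Each level of the recursion keeps $O(1)$ coordinates per copy, so the width is $O(h\rho)$.

For fixed labels, real values are only copied, added and minimized, so the continuity requirement holds. Since $h=\Theta(k)$, this proves (a).

**Part (b).** Take the hierarchy of (H). In a non-leaf cluster $S$, let the terminals be the $t$ vertices with $b(v)>0$. The demand in (H) between two terminals is at least $1/(\Delta t)$. The terminals are therefore $\Delta^2\log^{O(1)}n$-linked.

The graph $G[S]$ is connected. This is clear for $S=V$. Otherwise each of its components contains a terminal, and the terminals exchange positive flow. Apply Lemma 2 in every cluster. The total overlap is $O(\log n)$.

Call a vertex of $S$ a *boundary vertex* if it has an edge leaving $S$. Work upward through the hierarchy with the following invariant: each copy at a boundary vertex of $S$ knows a name for its component in $\Gamma[S]$, and that component's aggregate. The invariant is trivial at the leaves.

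The terminals of $S$ are exactly the boundary vertices of its children. Use their child components as the initial classes, and merge them along edges between children by the phases above. No recursive call is needed, since keyed aggregation already connects the terminal copies of each child component. One terminal copy per child component then contributes that component's aggregate. Boundary vertices of $S$ are terminals of $S$, so the invariant is restored.

Now work downward. A component of $\Gamma[S]$ with no copy at a boundary vertex is a full component of $\Gamma$, so its aggregate is already final. Any other component learns its final aggregate from its boundary copies. Keyed aggregation passes this value to all its terminal copies, which are the boundary copies of the children. At the leaves, every copy has its answer.

Each of the $O(\log n)$ levels takes depth $\rho(\Delta\log n)^{O(1)}$ and stores $O(\rho)$ coordinates per vertex. This proves (b). Both constructions make polynomially many calls to the algorithms of Section A. ∎

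**Proof of Corollary 1.** Each vertex stores its own simulated state and the states of the simulated VNs that contain it. For each directed link, fix a witness pair: a vertex of the receiving set and an equal or adjacent vertex of the sending set. In one layer, the witnesses compute all messages, each exactly once. Then $w$ poolings, labeled by the simulated VNs, add the messages. Every member updates its stored states locally. ∎

### B.3 Proofs of Theorems 2 and 3

Give each node an integer *length* $\operatorname{len}(v)\ge1$. The length of a path is the sum of the lengths of all its nodes. The *cost* of the assignment is $\sum_v(\operatorname{len}(v)-1)$.

**Lemma 4.** *Suppose a network weakly solves a transfer task. Let $I$ be a set of indices such that every path from $\{s_i\}_{i\in I}$ to $\{t_i\}_{i\in I}$ has length at least $L+2$. Then $|I|\le w\cdot\mathrm{cost}$.*

*Proof.* Set $x_i=0$ for $i\notin I$. Let $d^+(v)$ be the least length of a path from a selected source to $v$, and put $d(v)=d^+(v)-\operatorname{len}(v)$. Define the *transcript* to be the list of states $x_\ell(v)$ with
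$$d(v)\le\ell\le\min\{L,\ d^+(v)-2\}.$$
It has at most $w\cdot\mathrm{cost}$ real coordinates and is continuous in the input.

We claim that the transcript determines $x_\ell(v)$ whenever $\ell\le d^+(v)-2$. Argue by induction on $\ell\le L$.

- If $\ell\ge d(v)$, the state is in the transcript.
- If $\ell=0<d(v)$, then $v$ is not a selected source, so its state is constant.
- If $0<\ell<d(v)$, let $u$ be $v$ or a node linked to $v$. Then $d^+(u)\ge d(v)\ge\ell+1$, so $x_{\ell-1}(u)$ is determined. Hence so is $x_\ell(v)$.

In particular, the transcript determines the outputs $y_i$ for $i\in I$.

If $|I|>w\cdot\mathrm{cost}$, the Borsuk–Ulam theorem gives a unit vector $x\in\mathbb R^I$ such that $x$ and $-x$ have the same transcript. They have the same outputs on $I$, so one of them has error at least 1. This contradicts weak solvability. ∎

**Proof of Theorem 2.** Let $S$ attain $\beta$. Give length $L+2$ to the nodes that meet $S$, of which there are at most $(k+1)|S|$. Give length 1 to all other nodes.

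Color the components of $G-S$ red or blue independently at random. Keep a cut pair if its source is in $S$ or red, and its sink is in $S$ or blue. Some coloring keeps at least $\beta|S|/4$ pairs.

The sets along a path of nodes have a connected union. Every path from a kept source to a kept sink therefore contains a node meeting $S$. Lemma 4 gives
$$\beta|S|/4\le w(L+1)(k+1)|S|,$$
which is the lower bound.

For the upper bound, (F) routes one unit per pair with load $O(\beta\log n)$. Independently for each pair, sample one of its flow paths and assign it to one of $\lceil\beta\rceil$ batches. By a Chernoff bound and a union bound, there is an outcome in which each vertex lies on $O(\log n)$ paths of each batch.

Label each path by its pair, with value $x_i$ at the source and zero elsewhere. Each batch is then a pooling of overlap $O(\log n)$. Apply Theorem 1(a) to the batches in turn. ∎

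**Proof of Theorem 3(a).** The VNs are intervals, and their sizes sum to at most $kn$. Put $z=\lfloor n^{1/(2k)}\rfloor$. We may assume $z\ge2$.

For some $j\in\{0,\dots,2k-1\}$, the VNs with size in $[z^j,z^{j+1})$ have total size at most $n/2$. Let $F$ be the set of vertices they miss, so $|F|\ge n/2$.

Call a VN *large* if its size is at least $z^{j+1}$. There are at most $kn/z^{j+1}$ large VNs. Give them length $L+2$, and give all other nodes length 1. Each node of length 1 contains at most $z^j$ vertices of $F$.

Put $g=(L+1)z^j$ and mark every $g$-th vertex of $F$. An interval containing two marks contains more than $g$ vertices of $F$. A path between two marks must therefore use a large VN or at least $L+2$ nodes.

Pair consecutive marks to obtain at least $\lfloor n/(4g)\rfloor$ disjoint intervals $[s_i,t_i]$. One pooling, with these intervals as clusters, solves the resulting transfer task. By Lemma 4,
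$$\left\lfloor\frac n{4g}\right\rfloor\le\frac{w(L+1)kn}{z^{j+1}} .$$

If $n\ge4g$, the left side is at least $n/(8g)$, so $z\le8kw(L+1)^2$. If $n<4g$, then $z^{j+1}\le n$ gives $z<4(L+1)$, and the same bound follows. ∎

**Proof of Theorem 3(b).** Put
$$r=\lceil2(L+1)\log_{5/4}(2W)\rceil .$$
A *short route* is a path of at most $r$ nodes from some $s_i$ to its partner $t_i$. For a route $P$, let $\operatorname{cl}(P)$ be the set of nodes whose sets contain the set of some node of $P$. Then $|\operatorname{cl}(P)|\le(k+1)r$.

*Step 1: any two routes meet.* The sources and sinks lie on the outer face of $G$ in the order
$$s_W,\dots,s_1,t_W,\dots,t_1 .$$
Any two pairs therefore interleave. The union of the sets along a route is connected, so by planarity the unions of two routes share a vertex. This also holds for two routes of the same pair.

Since the system is nested, two intersecting nodes are comparable. Thus, for all short routes $P$ and $P'$, either $P$ meets $\operatorname{cl}(P')$ or $P'$ meets $\operatorname{cl}(P)$.

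*Step 2: lengths of small cost.* Let $M(P,P')$ be the indicator that $P$ meets $\operatorname{cl}(P')$. Step 1 gives $\nu^{\mathsf T}M\nu\ge1/2$ for every distribution $\nu$ on short routes. By the minimax theorem, there is a distribution $\mu$ such that every short route meets $\operatorname{cl}(P')$, for $P'\sim\mu$, with probability at least $1/2$.

Put $q(v)=\Pr_{P'\sim\mu}[v\in\operatorname{cl}(P')]$. If there are no short routes, put $q=0$. Then
$$\sum_vq(v)\le(k+1)r,\qquad \sum_{v\in P}q(v)\ge\tfrac12\quad\text{for every short route }P .$$

Set $\operatorname{len}(v)=1+\lfloor2r\,q(v)\rfloor$. The cost is at most $2(k+1)r^2$. Every path from $s_i$ to $t_i$ has length greater than $r$, whether or not it is short.

*Step 3: separating sources from all sinks.* For distinct endpoints $u,v$ of the task, let $\delta(u,v)$ be the least length of a path between them. Put $\delta(u,u)=0$. This is a metric on the $2W$ endpoints.

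Repeatedly choose a remaining endpoint. Let $B_j$ be the set of remaining endpoints within distance $j(L+1)$ of it. Take the first $j$ with $|B_{j+1}|\le\frac54|B_j|$, so that $j\le\log_{5/4}(2W)$. Make $B_j$ a cluster, discard $B_{j+1}\setminus B_j$, and remove both sets.

The clusters have diameter at most $r$, and different clusters are at distance greater than $L+1$. At most one fifth of the endpoints are discarded. At least $3W/5$ pairs therefore keep both endpoints, and by Step 2 these endpoints lie in different clusters.

Color the clusters red or blue independently at random. For some coloring, at least $3W/20$ pairs have a red source and a blue sink. These pairs satisfy the hypothesis of Lemma 4, so
$$\frac{3W}{20}\le2w(k+1)r^2=O\big(kw(L+1)^2\log^2n\big).$$
Since $W=\Theta(\sqrt n)$, the result follows. ∎
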